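# Necessary and Sufficient Conditions for LQ Optimal Control of Two Classes of Coupled Hyperbolic PDE Systems with Final State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-quadratic (LQ) problem with a prescribed final state is solved for two classes of one-dimensional first-order hyperbolic systems, with square-integrable controls acting on the whole interval. For both classes, a necessary and sufficient solvability condition is obtained for every horizon $T>0$. The first class has constant coefficients, positive speeds and prescribed inflow. Its coupling matrix, input matrix and speed multiplicities are arbitrary, and the admissible targets are read off from one adjugate matrix. The second class allows space-dependent coefficients, nonzero speeds of both signs and boundary reflections, under a Kalman rank condition on the speed and input matrices. There, solvability amounts to one weighted integrability condition and finitely many moment conditions. The optimal feedback and cost are derived, and the results are specialized to a single equation and to the zero final state.

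**Index Terms.** Coupled hyperbolic systems, linear-quadratic control, final state constraints, reachable space, underactuated systems.

## I. Introduction

First-order hyperbolic partial differential equations (PDEs) describe transport in heat exchangers, chemical reactors, open channels and road traffic [2]. Such models usually contain several interacting quantities with different speeds, and often fewer inputs than states. A basic task is to bring the system to a given profile at least cost.

This task joins two lines of research. The first is LQ control. For hyperbolic PDEs with a free final state, Riccati feedbacks were designed in [3], [4]. Fixed endpoints were treated in finite dimensions in [5], in Hilbert spaces in [6], and for the wave equation in [7].

The second line is internal controllability. Systems with one input per equation were studied in [8], [9]. In particular, [9] found the minimal control time and proved that exact controllability requires invertible boundary couplings. For fewer inputs and periodic boundary conditions, [10] characterized the controllability of linear systems with a common speed and exhibited a loss of derivatives for two different speeds. Null controllability of underactuated constant-coefficient systems on the torus was studied in [11].

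When the inflow is prescribed, exact controllability fails, so one must determine which targets are admissible. The closest work is that of Xue, Xu, Zhang and Hu [1]. For one equation with speed $c$ on $[0,l]$, they obtained a sufficient condition and an explicit controller. They require $T>2l/c$, fix both endpoint values of the target, and assume that two auxiliary PDEs are solvable. To our knowledge, the exact set of admissible targets has not been described for that equation or for its coupled versions.

The contributions of this paper, all valid for every $T>0$, are the following.

1. For constant coefficients, positive speeds and prescribed inflow, solvability is characterized with no controllability or rank assumption (Theorem 1).
2. For variable coefficients, nonzero speeds of both signs and arbitrary linear reflections, solvability is characterized under a rank condition (Theorem 2). One input can satisfy this condition when the speeds are distinct.
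3. In both cases the optimal feedback and cost are given for every admissible target. For the equation of [1], its hypotheses are replaced by the convergence of one integral (Corollary 2).

The use of a multiplier and of forward and backward PDEs (FBPDEs) follows [1]. Once the reachable space is known, this step is a classical Hilbert space argument (cf. [6]), and the new part is the identification of that space. For Theorem 1 we parametrize trajectories in the spirit of flatness [12] and algebraic solvability [10]. The resulting weights are related to the cost of fast controls [13] and to the chord-length weights of tomography [14]. For Theorem 2 we use the approach of Nečas and Smith to Korn-type inequalities [15], [16], and the compactness–uniqueness method (see [17]).

Section II formulates the problem, Section III contains the results, Section IV gives examples, and Section V concludes. The two theorems are proved in the appendices.

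**Notations.** Let $\mathcal H=L^2(0,l)^n$ and $\mathcal U=L^2(0,T;L^2(0,l)^m)$. The adjugate of a matrix is denoted by $\operatorname{adj}$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, which may depend on $l$, $T$ and the coefficients. For $j\ge1$, put

$$V_j=\Big\{h:\ \|h\|_{V_j}^2=\int_0^l\frac{|h(z)|^2}{(l-z)^{2j-1}}\,dz<\infty\Big\},\qquad (\mathcal Ih)(z)=\int_z^lh(\xi)\,d\xi .$$

Then $V_1\supset V_2\supset\cdots$, and Hardy's inequality reads

$$\|\mathcal Ih\|_{V_{j+1}}\le j^{-1}\|h\|_{V_j}.\tag{1}$$

For a polynomial matrix $E(\theta)$, the operator $E(\mathcal I)$ is obtained by substituting $\mathcal I$ for $\theta$.

## II. Problem Statement

We consider, for $z\in(0,l)$ and $t\in(0,T)$, the system

$$\begin{cases}x_t-C(z)x_z=A(z)x+B(z)u,\\ x(z,0)=\varphi(z),\qquad x^{\rm in}(t)=Kx^{\rm out}(t)+\phi(t),\end{cases}\tag{2}$$

with state $x\in\mathbb R^n$, control $u\in\mathcal U$, and data $\varphi\in\mathcal H$, $\phi\in L^2(0,T)^n$. The matrix $C=\operatorname{diag}(c_1,\dots,c_n)$ is Lipschitz and invertible on $[0,l]$. Further, $A$ is bounded and measurable, $B$ is continuous on $[0,l]$, and $K\in\mathbb R^{n\times n}$. If $c_i>0$, then $x_i^{\rm in}=x_i(l,\cdot)$ and $x_i^{\rm out}=x_i(0,\cdot)$. If $c_i<0$, the two ends are exchanged.

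Integration along characteristics gives a unique solution in $C([0,T];\mathcal H)$ with square-integrable boundary traces (cf. [2, Appendix A]). Let $S(t)$ be the semigroup for $u=0$, $\phi=0$, and let $\mathcal A$ be its generator. If $x^0$ denotes the solution of (2) with $u=0$, then

$$x(T)=x^0(T)+\Lambda u,\qquad \Lambda u=\int_0^TS(T-t)Bu(t)\,dt.\tag{3}$$

The reachable space $\mathcal R_T=\operatorname{Ran}\Lambda$ carries the norm $\min\{\|u\|:\Lambda u=\zeta\}$. It is a Hilbert space continuously embedded in $\mathcal H$.

The cost is

$$J(u)=\frac12\int_0^T\!\!\int_0^l\big(x^\top Qx+u^\top Ru\big)\,dz\,dt+\frac12\int_0^lx(z,T)^\top Px(z,T)\,dz,\tag{4}$$

where $Q(z),P(z)\ge0$ and $R(z)\ge r_0I$, with $r_0>0$, are bounded measurable symmetric matrices. Put $\mathcal B=BR^{-1}B^\top$. The Riccati equation

$$G(t)=S(T-t)^*PS(T-t)+\int_t^TS(s-t)^*\big[Q-G(s)\mathcal BG(s)\big]S(s-t)\,ds\tag{5}$$

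always has a unique strongly continuous solution consisting of bounded nonnegative self-adjoint operators on $\mathcal H$ [18, Part IV, Ch. 1].

**Problem 1.** Given $T>0$ and $\eta\in\mathcal H$, minimize (4) over all $u\in\mathcal U$ for which the solution of (2) satisfies $x(\cdot,T)=\eta$.

The problem is solved under either of the following hypotheses.

- **(H1)** $A,B,C$ are constant, all $c_i>0$, and $K=0$.
- **(H2)** $\operatorname{rank}[B,CB,\dots,C^{n-1}B](z)=n$ for every $z\in[0,l]$.

**Remark 1.** Hypothesis (H1) is the matrix version of the setting of [1], with boundary condition $x(l,t)=\phi(t)$. Hypothesis (H2) says that $B(z)^\top$ is injective on each eigenspace of $C(z)$. For pairwise distinct speeds, it holds with $m=1$ whenever no entry of $B$ vanishes.

## III. Main Results

A multiplier for the final constraint need not belong to $\mathcal H$, so we take it in the dual space $\mathcal R_T'$. For $\gamma\in\mathcal R_T'$, define

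$$\bar J(u)=J(u)+\langle\gamma,x(T)-x^0(T)\rangle=J(u)+\langle\Lambda^*\gamma,u\rangle .\tag{6}$$

Here $\Lambda^*:\mathcal R_T'\to\mathcal U$ is the continuous extension of the map $\gamma\mapsto B^\top S(T-\cdot)^*\gamma$, $\gamma\in\mathcal H$.

**Problem 2.** Given $\gamma\in\mathcal R_T'$, minimize (6) over $\mathcal U$.

**Lemma 1.** *Suppose that $(x,\lambda,u)$ satisfies the FBPDEs formed by (2) and*

$$\begin{cases}-\lambda_t=-(C\lambda)_z+A^\top\lambda+Qx,\\ \lambda(T)=Px(T),\qquad(|C|\lambda)^{\rm out}=K^\top(|C|\lambda)^{\rm in},\\ 0=Ru+B^\top\lambda+\Lambda^*\gamma .\end{cases}\tag{7}$$

*Then $u$ is the unique solution of Problem 2. If also $x(T)=\eta$, then $u$ is the unique solution of Problem 1.*

**Proof.** The first two lines of (7) are understood in the mild sense:

$$\lambda(t)=S(T-t)^*Px(T)+\int_t^TS(s-t)^*Qx(s)\,ds.\tag{8}$$

For $w\in\mathcal U$, let $y$ be the state and $J_0(w)$ the cost produced by $w$ from zero data. By (8) and Fubini's theorem,

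$$\langle B^\top\lambda,w\rangle=\langle Px(T),y(T)\rangle+\int_0^T\langle Qx,y\rangle\,dt .$$

Therefore

$$\bar J(u+w)-\bar J(u)=\langle Ru+B^\top\lambda+\Lambda^*\gamma,w\rangle+J_0(w)\ge\tfrac{r_0}2\|w\|^2 .$$

The second assertion follows because $\bar J-J$ is constant on the controls with $x(T)=\eta$. ∎

To decouple the FBPDEs, let $x^b$ solve (2) with $\varphi=0$ and $u=0$. Set $\psi=\omega-Gx^b$, where $\omega$ is the mild solution of

$$-\omega'=(\mathcal A^*-G\mathcal B)\omega+Qx^b-GBR^{-1}\Lambda^*\gamma,\qquad\omega(T)=Px^b(T).\tag{9}$$

Consider the controller

$$u(t)=-R^{-1}\big\{B^\top[G(t)x(t)+\psi(t)]+(\Lambda^*\gamma)(t)\big\}.\tag{10}$$

Equation (9) and the closed loop (2), (10) are linear Volterra equations, so they are uniquely solvable. Let $(x^f,u^f)$ be the closed-loop pair for $\gamma=0$. Define the linear operator $W$ by letting $-W\gamma$ be the closed-loop final state for $\varphi=0$, $\phi=0$.

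Under (H1), let $\bar c_1,\dots,\bar c_\nu$ be the distinct speeds, with multiplicities $n_1,\dots,n_\nu$. For $1\le j\le n_k$, define

$$E_{k,j}(\theta)=\text{the coefficient of }\mu^{n_k-j}\text{ in }\ \theta^{\,n-n_k}\operatorname{adj}\big(\mu I+\theta^{-1}(C-\bar c_kI)-A\big).\tag{11}$$

Only $n-n_k$ entries of the matrix in parentheses contain $\theta^{-1}$. Hence $E_{k,j}$ is a polynomial matrix of degree at most $n-n_k$. Put

$$\mathcal R=\Big\{\sum_{k=1}^\nu\sum_{j=1}^{n_k}E_{k,j}(\mathcal I)B\,h_{k,j}:\ h_{k,j}\in V_j^m\Big\},\tag{12}$$

and let $\|\zeta\|_{\mathcal R}^2$ be the least value of $\sum\|h_{k,j}\|_{V_j}^2$ over all such representations of $\zeta$.

**Theorem 1.** *Assume (H1), and let $T>0$.*

*(a) $\mathcal R_T=\mathcal R$, with equivalent norms. Problem 1 is solvable if and only if $\eta-x^0(T)\in\mathcal R$.*

*(b) The operator $W:\mathcal R'\to\mathcal R$ is an isomorphism. When Problem 1 is solvable, its unique optimal control is (10) with*

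$$\gamma=W^{-1}\big(x^f(T)-\eta\big).\tag{13}$$

*The optimal cost satisfies*

$$J^*=J(u^f)+\tfrac12\langle\gamma,x^f(T)-\eta\rangle,\qquad J^*-J(u^f)\asymp\|\eta-x^f(T)\|_{\mathcal R}^2,\tag{14}$$

*and the costate in (7) is $\lambda^*=Gx^*+\psi$.*

**Proof.** The proof is given in Appendix A. ∎

**Remark 2.** The space $\mathcal R$ does not depend on $T$, although no controllability property is assumed. The weights $V_j$ express the short time available to act on characteristics that have just entered the interval. The powers of $\mathcal I$ express the smoothing caused by coupling between different speeds.

In the two extreme cases, membership in (12) can be tested component by component.

**Corollary 1.** *Assume (H1), and let $\zeta\in\mathcal H$.*

*(a) Suppose that the speeds are pairwise distinct, and set $E=[E_{1,1}B,\dots,E_{n,1}B]$. Take unimodular polynomial matrices $U,\tilde U$ such that $UE\tilde U$ is in Smith form. Let $d_1,\dots,d_\varrho$ be the orders of vanishing at $\theta=0$ of its nonzero diagonal entries. Then $\zeta\in\mathcal R$ if and only if*

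$$(U(\mathcal I)\zeta)_i\in\mathcal I^{d_i}V_1\quad(i\le\varrho),\qquad(U(\mathcal I)\zeta)_i=0\quad(i>\varrho).$$

*(b) Suppose that $C=cI$. Let $M_0=\{0\}$ and $M_j=\operatorname{Ran}[B,\dots,A^{j-1}B]$, and let $\Pi_j$ be the orthogonal projector onto $M_j\cap M_{j-1}^\perp$. Then $\zeta\in\mathcal R$ if and only if $\zeta$ takes values in $M_n$ and $\Pi_j\zeta\in V_j^n$ for $1\le j\le n$.*

**Proof.** (a) For $i\ge1$ we have $|\mathcal I^ih|\le(l-z)^{i-1}\mathcal I|h|/(i-1)!$. With (1), this shows that $\mathcal I$ is bounded on $V_1$ with spectral radius zero. Thus $e(\mathcal I)$ is invertible on $V_1$ for each polynomial $e$ with $e(0)\ne0$. The operators $U(\mathcal I)$ and $\tilde U(\mathcal I)$ have polynomial inverses, and $\mathcal R=E(\mathcal I)V_1^{nm}$. The claim follows.

(b) Here $E_{1,j}$ is a monic polynomial of degree $j-1$ in $A$. Since the spaces $V_j$ decrease, $\mathcal R=\sum_jA^{j-1}BV_j^m$. The conditions are necessary because $\Pi_jA^{i-1}B=0$ for $i<j$. They are sufficient because an $M_j$-valued function in $V_j^n$ can be written as $\sum_{i\le j}A^{i-1}Bh_i$ with $h_i\in V_j^m\subset V_i^m$. ∎

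We turn to (H2). Let $Z_i$ solve $Z_i'=-c_i(Z_i)$, starting at the inflow end of $x_i$, and let $T_i$ be the time at which it reaches the other end. Put $\delta=\min\{T,T_1,\dots,T_n\}$ and

$$\eta^\sharp(\sigma)=\big(\eta_1(Z_1(\sigma)),\dots,\eta_n(Z_n(\sigma))\big)^\top,\qquad0<\sigma<\delta .$$

With $\Pi$ the orthogonal projector onto $\ker K^\top$, define

$$V=\Big\{\eta\in\mathcal H:\ \|\eta\|_V^2=\|\eta\|^2+\int_0^\delta|\Pi\eta^\sharp(\sigma)|^2\frac{d\sigma}\sigma<\infty\Big\},$$

$$\mathcal N=\{v\in\mathcal H:\ B^\top S(t)^*v=0\text{ for all }t\ge0\}.$$

**Theorem 2.** *Assume (H2), and let $T>0$. Then $\mathcal N$ is a finite-dimensional $\mathcal A^*$-invariant subspace of $D(\mathcal A^*)$. It is zero exactly when $\mathcal A^*$ has no complex eigenfunction $v$ with $B^\top v=0$. Problem 1 is solvable if and only if*

$$\int_0^\delta\big|\Pi\big[\eta^\sharp(\sigma)-\phi(T-\sigma)\big]\big|^2\frac{d\sigma}\sigma<\infty\qquad\text{and}\qquad\eta-x^0(T)\perp\mathcal N.\tag{15}$$

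*Moreover, $\mathcal R_T=V\cap\mathcal N^\perp$ with equivalent norms, and Theorem 1(b) holds with this space in place of $\mathcal R$.*

**Proof.** The proof is given in Appendix B. ∎

**Remark 3.** The first condition in (15) involves neither $A$ nor $B$. Under (H2), all targets are admissible exactly when $K$ is invertible and $\mathcal N=\{0\}$. For controls on the whole interval, this extends [9, Theorem 1.7] to fewer inputs than equations, and (15) describes what remains reachable when $K$ is singular.

We now return to the equation of [1]. Assume (H1) with $n=m=1$, and write the coefficients as $a,b,c,q,r,p$, with $q,r$ constant and $b\neq0$. Let $g$ solve, along characteristics,

$$-g_t+cg_z=q+2ag-\tfrac{b^2}rg^2,\qquad g(z,T)=p(z),\quad g(0,t)=0 .$$

In backward time the solution stays nonnegative and is bounded by that of a linear equation, so $g$ always exists. Put $s_z=\min\{T,(l-z)/c\}$ and

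$$\alpha(z)=\begin{cases}\phi(T-s_z),&s_z<T,\\ \varphi(z+cT),&s_z=T,\end{cases}\qquad\Phi(z,s)=\exp\int_0^s\Big[a-\frac{b^2}rg(z+c\xi,T-\xi)\Big]d\xi .$$

**Corollary 2.** *In this scalar case, for every $T>0$, Problem 1 is solvable if and only if*

$$\int_0^l\frac{|\eta(z)-\alpha(z)|^2}{l-z}\,dz<\infty .\tag{16}$$

*The optimal control is then $u^*=-\frac br(gx^*+\tilde\psi)$, where*

$$\tilde\psi(z+cs,T-s)=\Phi(z,s)\gamma(z),\qquad\gamma(z)=\frac{\Phi(z,s_z)\alpha(z)-\eta(z)}{\frac{b^2}r\int_0^{s_z}\Phi(z,\xi)^2\,d\xi},\tag{17}$$

*for $0\le s\le s_z$, and $\tilde\psi=0$ on the characteristics that exit before time $T$.*

**Proof.** Here $\mathcal R=V_1$ and $x^0(z,T)=e^{as_z}\alpha(z)$. Both $e^{as_z}$ and $\Phi(z,s_z)$ equal $1+O(l-z)$, and $\alpha\in L^2$. Thus Theorem 1(a) reduces to (16), and under (16) the numerator in (17) lies in $V_1$. The denominator is comparable to $l-z$, so $\gamma\in L^2((l-z)dz)=V_1'$.

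We have $\Lambda^*\gamma=b\lambda^\gamma$, where $\lambda^\gamma(z+cs,T-s)=e^{as}\gamma(z)$ and $\lambda^\gamma=0$ elsewhere. Differentiation along characteristics shows that $\lambda=gx^*+\tilde\psi-\lambda^\gamma$ satisfies (7). Variation of constants gives

$$x^*(z,T)=\Phi(z,s_z)\alpha(z)-\frac{b^2}r\gamma(z)\int_0^{s_z}\Phi(z,\xi)^2d\xi=\eta(z),$$

so Lemma 1 applies. ∎

**Remark 4.** Under the hypotheses of [1, Theorem 1], formula (17) is the controller found there. The value of $\eta(0)$ imposed in [1] makes $\gamma(0)=0$. This prevents a jump of $\tilde\psi$ across one characteristic, but it is not needed for solvability with $L^2$ controls.

**Corollary 3.** *Let $\phi=0$, $\eta=0$ and $T>0$. Under (H1), Problem 1 is solvable if and only if $S(T)\varphi\in\mathcal R$. Under (H2), it is solvable if and only if $\varphi\perp\mathcal N$. In either case, the optimal control extended by zero keeps $x(t)=0$ for $t\ge T$.*

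**Proof.** Apply Theorems 1 and 2 with $x^0(T)=S(T)\varphi$. On the finite-dimensional space $\mathcal N$, the operator $S(T)^*$ is a matrix exponential, so $S(T)^*\mathcal N=\mathcal N$. ∎

## IV. Examples

The following examples are computed exactly.

First, take the data of the first example in [1]: $l=1$, $a=1.8$, $b=1.3$, $c=0.5$ and $\varphi=\phi=10$. The theorem of [1] requires $T>4$, and the target used there has $\eta(0)=2.2737$. By (16), every Hölder continuous target with $\eta(1)=10$ is admissible for every $T>0$. Continuity alone is not enough. The target $\eta(z)=10+[1-\ln(1-z)]^{-1/2}$ is continuous with $\eta(1)=10$, but it violates (16) for every $T$.

Next, consider a cascade with positive speeds and zero data:

$$x_{1,t}-c_1x_{1,z}=u,\qquad x_{2,t}-c_2x_{2,z}=x_1,\qquad x_{3,t}-c_3x_{3,z}=x_2 .$$

With $K=0$, (H1) holds and (H2) fails. The adjugate in (11), multiplied by $B$, equals $(L_2L_3,L_3,1)^\top$, where $L_i=\mu+(c_i-\bar c_k)/\theta$. Theorem 1 and (1) give the following table.

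| $(c_1,c_2,c_3)$ | Columns $E_{k,j}B$ | Their indices $j$ | Admissible targets |
|---|---|---|---|
| $(1,1,1)$ | $(1,0,0),\ (0,1,0),\ (0,0,1)$ | $1,2,3$ | $V_1\times V_2\times V_3$ |
| $(1,1,2)$ | $(1,\theta,0),\ (0,1,\theta),\ (0,0,\theta^2)$ | $1,2,1$ | $\eta_1\in V_1,\ \eta_2\in V_2,\ \eta_3-\mathcal I\eta_2\in\mathcal I^2V_1$ |
| $(1,2,1)$ | $(1,\theta,0),\ (0,0,\theta),\ (0,-\theta,\theta^2)$ | $1,2,1$ | $V_1\times\mathcal IV_1\times\mathcal IV_2$ |
| $(1,2,3)$ | $(2,2\theta,\theta^2),\ (0,\theta,\theta^2),\ (0,0,\theta^2)$ | $1,1,1$ | $V_1\times\mathcal IV_1\times\mathcal I^2V_1$ |

Finally, take $C=\operatorname{diag}(1,2)$, $A=0$, $B=(1,1)^\top$ and the boundary condition

$$x_1(l,t)=x_2(l,t)=-x_1(0,t)+2x_2(0,t).$$

Then (H2) holds, and $\ker K^\top$ is spanned by $(1,-1)^\top$. Any $v\in\mathcal N$ satisfies $v_1+v_2=0$ and $v_1'+2v_2'=0$, so it is a constant multiple of $(1,-1)^\top$. This constant function lies in $\ker\mathcal A^*$, and hence spans $\mathcal N$. By Theorem 2, Problem 1 is solvable exactly when

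$$\int_0^{l/2}\frac{|\eta_1(l-\sigma)-\eta_2(l-2\sigma)|^2}\sigma\,d\sigma<\infty,\qquad\int_0^l(\eta_1-\eta_2)\,dz=\int_0^l(\varphi_1-\varphi_2)\,dz .$$

## V. Conclusion

Under either (H1) or (H2), the targets for which the constrained LQ problem is solvable have been determined for every positive horizon, together with the optimal feedback and cost. The scalar case gives a necessary and sufficient form of the main theorem of [1]. Controls supported in a subinterval, and other systems satisfying neither hypothesis, are not covered.

## Appendix A: Proof of Theorem 1

There are three steps: (i) $\mathcal R\subset\mathcal R_T$; (ii) $\mathcal R_T\subset\mathcal R$; (iii) construction of the optimal control.

In (i) and (ii), the data are zero and we use the variable $y=l-z$. The system becomes $L(\partial_t,\partial_y)x=Bu$, with $x=0$ at $y=0$ and at $t=0$, where

$$L(\tau,p)=\tau I+pC-A,\qquad\Delta=\det L .$$

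Now $\mathcal Ih=\int_0^yh$, and $V_j$ has the weight $y^{1-2j}$. The polynomial $\Delta(\mu-\bar c_kp,p)$ has total degree $n$, and degree at most $n-n_k$ in $p$.

**(i)** Fix $k,j$, and put $d=n-n_k$ and $i=n_k-j$. Take $h\in C_c^\infty(0,l)^m$, extended by zero. In the coordinates $s=T-t$ and $Y=y+\bar c_ks$, we have $\partial_y=\partial_Y$ and

$$X:=\partial_t+\bar c_k\partial_y=-\partial_s .$$

Choose $\varepsilon>0$ with $2\varepsilon\bar c_k\le1$ and $2\varepsilon l<T$. Let $\chi$ be smooth on $[0,\infty)$, equal to $1$ near $0$, and zero beyond $\varepsilon$. Define

$$w=\chi(s/Y)\frac{(-s)^i}{i!}(\mathcal I^dh)(Y),\qquad x=\operatorname{adj}L(\partial_t,\partial_y)\,Bw,\qquad u=\Delta(\partial_t,\partial_y)w .$$

On the support of $w$ we have $Y\le2y$ and $s\le2\varepsilon y$. Hence $w$ is smooth on $[0,l]\times[0,T]$ and vanishes near $y=0$ and near $t=0$. Since $L\operatorname{adj}L=\Delta I$, the pair $(x,u)$ solves the system with zero data.

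At $s=0$, the function $X^aw$ equals $\mathcal I^dh$ if $a=i$ and vanishes otherwise. By (11), the coefficient of $\mu^i$ in $\operatorname{adj}L(\mu-\bar c_kp,p)$ is the polynomial $p^dE_{k,j}(1/p)$. Therefore

$$\Lambda u=x(T)=E_{k,j}(\mathcal I)Bh .\tag{A.1}$$

The control $u$ is a linear combination of derivatives $\partial_s^a\partial_Y^bw$ with $a+b\le n$ and $b\le d$. The factor $\chi(s/Y)s^i$ is homogeneous of degree $i$, and $Y\le2l$. Leibniz's rule gives

$$|u|\lesssim\mathbf 1_{\{s\le\varepsilon Y\}}\sum_{e=0}^dY^{\,i-n+e}\,|(\mathcal I^{d-e}h)(Y)| .$$

Since $i-n+e=-(j+d-e)$, repeated use of (1) on $(0,2l)$ yields

$$\|u\|^2\lesssim\sum_{e=0}^d\int_0^{2l}Y^{1-2(j+d-e)}|\mathcal I^{d-e}h|^2\,dY\lesssim\|h\|_{V_j}^2 .$$

By density, the linear map $h\mapsto u$ and the identity (A.1) extend to $V_j^m$. Summing over $k,j$ gives $\mathcal R\subset\mathcal R_T$.

**(ii)** Let $u\in\mathcal U$, extended by zero outside $0<y<l$, and solve the system on the half-line $y>0$. All speeds are positive, so this does not change the solution on $(0,l)$. The Laplace transform in $y$ gives

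$$\hat x(p,T)=\int_0^Te^{s(A-pC)}B\hat u(p,T-s)\,ds .\tag{A.2}$$

We shall expand the matrix exponential in terms of the $E_{k,j}(\theta)$, where $\theta=1/p$.

Let $\ell_{k,j}$ be the Hermite interpolation polynomial of degree less than $n$ such that, for every $\kappa$,

$$\ell_{k,j}(\xi-\bar c_\kappa)=\delta_{k\kappa}\,\xi^{n_k-j}+O(\xi^{n_\kappa})\qquad(\xi\to0).\tag{A.3}$$

The matrix $\operatorname{adj}L$ has degree less than $n$ in $\tau$. Interpolating it at the nodes $-\bar c_kp$, with multiplicities $n_k$, gives the exact identity

$$\operatorname{adj}L(\tau,p)=\sum_{k,j}p^{\,n-j}\,\ell_{k,j}(\tau\theta)\,E_{k,j}(\theta).\tag{A.4}$$

Define

$$D_\kappa(\mu,\theta)=\theta^{\,n-n_\kappa}\Delta(\mu-\bar c_\kappa p,p),\qquad N_{kj\kappa}(\mu,\theta)=\theta^{\,j-n_\kappa}\ell_{k,j}(\mu\theta-\bar c_\kappa).$$

Both are polynomials in $(\mu,\theta)$, the second by (A.3). They have the following properties.

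- The coefficient of $\theta^b$ in $D_\kappa$ has degree at most $n_\kappa+b$ in $\mu$.
- The coefficient of $\theta^b$ in $N_{kj\kappa}$ is a multiple, possibly zero, of $\mu^{n_\kappa-j+b}$.
- $D_\kappa(\mu,0)=\det(\mu I-A_{\kappa\kappa})\prod_{k\ne\kappa}(\bar c_k-\bar c_\kappa)^{n_k}$ has degree exactly $n_\kappa$. Here $A_{\kappa\kappa}$ is the diagonal block of $A$ for the speed $\bar c_\kappa$.

Fix $\rho>\|A\|$. By Rouché's theorem there is $\theta_0>0$ such that, for $|\theta|\le\theta_0$, each $D_\kappa(\cdot,\theta)$ has $n_\kappa$ zeros in $|\mu|<\rho$ and none on $|\mu|=\rho$. After decreasing $\theta_0$, the discs $|\tau+\bar c_\kappa p|\le\rho$ are disjoint for $|p|\ge1/\theta_0$. They therefore contain all $n$ eigenvalues of $A-pC$. Cauchy's formula for the exponential, with $L^{-1}=\operatorname{adj}L/\Delta$ and (A.4), gives

$$e^{s(A-pC)}=\sum_{k,j}E_{k,j}(\theta)\sum_\kappa e^{-\bar c_\kappa ps}\,\frac1{2\pi\mathrm i}\oint_{|\mu|=\rho}e^{s\mu}\,\frac{N_{kj\kappa}(\mu,\theta)}{D_\kappa(\mu,\theta)}\,d\mu .\tag{A.5}$$

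Write $N_{kj\kappa}/D_\kappa=\sum_{b\ge0}f_b(\mu)\theta^b$. By the three properties above and induction on $b$, each $f_b$ is rational, has all its poles in $|\mu|<\rho$, and is $O(|\mu|^{b-j})$ at infinity. Enlarging the contour shows that $\oint\mu^af_b\,d\mu=0$ whenever $a+b\le j-2$. Consequently,

$$\frac1{2\pi\mathrm i}\oint_{|\mu|=\rho}e^{s\mu}\frac{N_{kj\kappa}}{D_\kappa}\,d\mu=\sum_{a+b\ge j-1}\beta^{kj\kappa}_{ab}s^a\theta^b,\qquad|\beta_{ab}^{kj\kappa}|\lesssim\frac{\rho^a}{a!}\,\theta_0^{-b}.\tag{A.6}$$

The coefficients are real, and the bound is Cauchy's estimate.

Now set

$$u_{a,\kappa}(y)=\int_0^Ts^a\,u(y-\bar c_\kappa s,T-s)\,ds,\qquad h_{k,j}=\sum_\kappa\sum_{a+b\ge j-1}\beta_{ab}^{kj\kappa}\,\mathcal I^bu_{a,\kappa}.$$

Fix $p_0>1/\theta_0$. In $L^2((0,\infty),e^{-2p_0y}dy)$ we have $\|\mathcal I\|\le1/p_0$ and $\|u_{a,\kappa}\|\lesssim T^a\|u\|$, so the series converges in that space. By (A.2), (A.5), (A.6) and uniqueness of the Laplace transform,

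$$x(T)=\sum_{k,j}E_{k,j}(\mathcal I)Bh_{k,j}.$$

It remains to show that $h_{k,j}\in V_j^m$. Put $v_\kappa(y)=\int_0^T|u(y-\bar c_\kappa s,T-s)|\,ds$. The integrand vanishes for $s>y/\bar c_\kappa$. The Cauchy–Schwarz inequality therefore gives $\|v_\kappa\|_{V_1}^2\le\|u\|^2/\bar c_\kappa$, and (1) gives $y^{-1}\mathcal Iv_\kappa\in V_1$. Moreover,

$$|u_{a,\kappa}|\le(y/\bar c_\kappa)^av_\kappa,\qquad|\mathcal I^bu_{a,\kappa}|\le(y/\bar c_\kappa)^a\frac{y^b}{(b-1)!}\,y^{-1}\mathcal Iv_\kappa\quad(b\ge1).$$

Summing over $a+b\ge j-1$ with the bound in (A.6), we find

$$|h_{k,j}|\lesssim y^{j-1}\sum_\kappa\big(v_\kappa+y^{-1}\mathcal Iv_\kappa\big)\qquad\text{on }(0,l).$$

Thus $h_{k,j}\in V_j^m$, and $\mathcal R_T=\mathcal R$. Both are Hilbert spaces continuously embedded in $\mathcal H$, so their norms are equivalent by the closed graph theorem.

**(iii)** This step uses neither (H1) nor (H2). Let $\gamma\in\mathcal R_T'$, let $(x_\gamma,u_\gamma)$ be the closed-loop pair of (2), (10), and put $\tilde x=x_\gamma-x^b$. For $s\ge t$,

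$$\tilde x(s)=S(s-t)\tilde x(t)+\int_t^sS(s-\xi)Bu_\gamma(\xi)\,d\xi .$$

Combining this with (5) and Fubini's theorem yields

$$G(t)\tilde x(t)=S(T-t)^*P\tilde x(T)+\int_t^TS(s-t)^*\big[(Q-G\mathcal BG)\tilde x-GBu_\gamma\big](s)\,ds .$$

Put $\lambda=G\tilde x+\omega=Gx_\gamma+\psi$. By (10), $Bu_\gamma=-\mathcal B\lambda-BR^{-1}\Lambda^*\gamma$. On adding the mild form of (9) to the last display, all terms containing $G$ under the integral cancel, and (8) follows. Thus (7) holds, and $u_\gamma$ solves Problem 2 by Lemma 1.

In particular, $u^f$ minimizes $J$ over $\mathcal U$. Hence

$$J(u)=J(u^f)+\tfrac12\langle\mathcal M(u-u^f),u-u^f\rangle,$$

where $\mathcal M\ge r_0I$ is bounded, self-adjoint and independent of the data. Minimizing (6) gives $u_\gamma=u^f-\mathcal M^{-1}\Lambda^*\gamma$, and so

$$x_\gamma(T)=x^f(T)-W\gamma,\qquad W=\Lambda\mathcal M^{-1}\Lambda^*,\qquad J(u_\gamma)=J(u^f)+\tfrac12\langle\gamma,W\gamma\rangle .\tag{A.7}$$

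Since $\Lambda$ maps onto $\mathcal R_T$, we have $\langle\gamma,W\gamma\rangle\asymp\|\Lambda^*\gamma\|^2\asymp\|\gamma\|^2_{\mathcal R_T'}$. By the Lax–Milgram theorem, $W:\mathcal R_T'\to\mathcal R_T$ is an isomorphism.

If $\eta-x^0(T)\notin\mathcal R_T$, no control meets the constraint, by (3). Otherwise $x^f(T)-\eta\in\mathcal R_T$, so (13) is well defined and gives $x_\gamma(T)=\eta$. Lemma 1 shows that $u_\gamma$ is the unique optimal control, and (14) follows from (A.7). ∎

## Appendix B: Proof of Theorem 2

For $f\in L^2(0,T;\mathcal H)$, put $Ff=\int_0^TS(T-t)f(t)\,dt$. We (i) show that $\operatorname{Ran}F=V$, (ii) prove a compactness property of adjoint solutions, (iii) identify those annihilated by $B^\top$, and (iv) deduce $\mathcal R_T$.

**(i)** Let $x$ solve (2) with a source $f$ in place of $Bu$. For almost every $\sigma\in(0,\delta)$,

$$x^\sharp(\sigma,T)=Kx^{\rm out}(T-\sigma)+\phi(T-\sigma)+\int_0^\sigma(Ax+f)^\sharp(\xi,T-\sigma+\xi)\,d\xi .$$

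Since $\Pi K=0$, the Cauchy–Schwarz inequality gives

$$\int_0^\delta\big|\Pi[x^\sharp(\sigma,T)-\phi(T-\sigma)]\big|^2\frac{d\sigma}\sigma\lesssim\|Ax+f\|^2_{L^2(0,T;\mathcal H)}.$$

With zero data, this shows $\operatorname{Ran}F\subset V$. Applied to $x^0$, it shows that the first condition in (15) is equivalent to $\eta-x^0(T)\in V$.

Conversely, let $\zeta\in V$. The term $Ax$ can be absorbed into $f$, so we may take $A=0$. Put $\varepsilon=\delta/2$, and write $(I-\Pi)\zeta^\sharp=Kh$ on $(0,\varepsilon)$ with $h\in L^2(0,\varepsilon)^n$.

For $0<\sigma<\varepsilon$, consider the $i$th characteristic that exits at time $T-\sigma$. Apply the constant source $h_i(\sigma)/\varepsilon$ during its last $\varepsilon$ units of time. Then $x^{\rm out}(T-\sigma)=h(\sigma)$, and $x^{\rm out}=0$ before $T-\varepsilon$. The reflected waves lie on characteristics that carry no source and do not exit before $T$. The final state therefore has $x^\sharp=Kh$ on $(0,\varepsilon)$ and vanishes elsewhere.

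After subtracting this state from $\zeta$, the remainder $\tilde\zeta$ satisfies $\int_0^{T_i}|\tilde\zeta_i(Z_i(\sigma))|^2d\sigma/\sigma<\infty$ for each $i$. It is produced by the constant source $\tilde\zeta_i(Z_i(\sigma))/\min\{\sigma,T\}$ on the $i$th characteristic ending at $(Z_i(\sigma),T)$. This source is square integrable and leaves all boundary traces zero. Hence $\operatorname{Ran}F=V$.

**(ii)** Let $T'>0$ and $\Omega=(0,l)\times(0,T')$, with variables $(z,s)$. Write $\|\cdot\|_{-i}$ for the norm of $H^{-i}(\Omega)$. Nečas's inequality [15], [19] states that, on a bounded Lipschitz domain and for every integer $i\ge0$,

$$\|w\|_{-i}\lesssim\|w\|_{-i-1}+\|\nabla w\|_{-i-1}\qquad(w\in H^{-i}).$$

Iteration gives, for $w\in L^2(\Omega)$ and $N\ge1$,

$$\|w\|\lesssim\|w\|_{-1}+\|\nabla^Nw\|_{-N}.\tag{B.1}$$

Fix $z_0\in[0,l]$, and put $C_0=C(z_0)$ and $B_0=B(z_0)$. We claim that

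$$\|v\|\lesssim\|v_s+C_0v_z\|_{-1}+\|B_0^\top v\|+\|v\|_{-1}\qquad(v\in L^2(\Omega)^n).\tag{B.2}$$

Denote the right side by $e$. Let $\bar c_1,\dots,\bar c_\nu$ be the distinct eigenvalues of $C_0$, with spectral projectors $P_k$. Put $w_k=B_0^\top P_kv$ and $X_k=\partial_s+\bar c_k\partial_z$. By (H2), $|v|\lesssim\sum_k|w_k|$, which settles the case $\nu=1$.

For $\nu\ge2$, we have $\|X_kw_k\|_{-1}\lesssim e$ and $\|\sum_kw_k\|\le e$. Applying $Y_k=\prod_{\kappa\ne k}X_\kappa$ to the sum gives $\|Y_kw_k\|_{-(\nu-1)}\lesssim e$. Modulo $X_k$, the operator $Y_k$ is a nonzero multiple of $\partial_z^{\nu-1}$. So each derivative of order $\nu-1$ is a multiple of $Y_k$ plus the product of $X_k$ with an operator of order $\nu-2$. Thus $\|\nabla^{\nu-1}w_k\|_{-(\nu-1)}\lesssim e$, and (B.1) proves (B.2).

Next, let $\lambda^N\in L^2(\Omega)^n$ be distributional solutions of

$$\lambda_s+(C\lambda)_z=A^\top\lambda .\tag{B.3}$$

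We show that

$$\lambda^N\rightharpoonup0\ \text{ and }\ \|B^\top\lambda^N\|\to0\quad\Longrightarrow\quad\|\lambda^N\|\to0 .\tag{B.4}$$

For a smooth function $\chi(z)$ supported near $z_0$, the product $v=\chi\lambda^N$ satisfies

$$v_s+C_0v_z=\big((C_0-C)v\big)_z+(\chi A^\top+\chi'C)\lambda^N .$$

The last term and $v$ tend to zero in $H^{-1}$, because $L^2(\Omega)$ embeds compactly in $H^{-1}(\Omega)$. Hence (B.2) gives

$$\|v\|\lesssim\sup_{\operatorname{supp}\chi}\big(|C-C_0|+|B-B_0|\big)\,\|v\|+o(1).$$

If the support is small enough, the first term is absorbed, and $\chi\lambda^N\to0$. A finite cover of $[0,l]$ proves (B.4).

**(iii)** Let $\mathcal Z$ consist of the functions $\lambda:(0,\infty)\to\mathcal H$ that are square integrable near $0$ and satisfy $\lambda(s+h)=S(h)^*\lambda(s)$ for $s>0$, $h\ge0$. They solve (B.3), and each is determined by its restriction to any interval $(0,T')$. These restrictions form a closed subspace of $L^2(0,T';\mathcal H)$. Indeed, a convergent sequence has a subsequence converging at almost every $s$, and then at every $s>0$ by the semigroup relation.

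By (B.4), the space

$$\mathcal K_{T'}=\{\lambda\in\mathcal Z:\ B^\top\lambda=0\text{ on }(0,T')\}$$

contains no infinite orthonormal sequence, so it is finite-dimensional. Also, $B^\top$ is bounded below on its orthogonal complement in $\mathcal Z$. Otherwise there would be unit vectors $\lambda^N$ in that complement with $B^\top\lambda^N\to0$. Every weak limit point would be zero, contradicting (B.4). Thus $B^\top$ has closed range on $\mathcal Z$.

The spaces $\mathcal K_{T'}$ decrease as $T'$ grows. Their dimensions are finite, so $\mathcal K_{t_1}=\mathcal K_{t_2}$ for some $T/2\le t_1<t_2\le T$. This space is invariant under the shifts $\lambda\mapsto\lambda(\cdot+h)$ with $0\le h\le t_2-t_1$, and hence under all shifts with $h\ge0$. Its elements therefore satisfy $B^\top\lambda=0$ on $(0,\infty)$, and it equals $\mathcal K_T$.

The shifts form a continuous semigroup on the finite-dimensional space $\mathcal K_T$, so they are invertible. Each $\lambda\in\mathcal K_T$ thus has the form $\lambda(s)=\tilde\lambda(s+1)=S(s)^*\tilde\lambda(1)$ with $\tilde\lambda\in\mathcal K_T$. Consequently,

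$$\mathcal K_T=\{S(\cdot)^*v:\ v\in\mathcal N\}.\tag{B.5}$$

It follows that $\mathcal N$ is finite-dimensional. Being invariant under $S(t)^*$, it lies in $D(\mathcal A^*)$ and is invariant under $\mathcal A^*$. If it is nonzero, its complexification contains an eigenfunction. Conversely, every eigenfunction with $B^\top v=0$ belongs to that complexification.

**(iv)** Use $s=T-t$ as the time variable for sources and controls, so that

$$\langle Ff,v\rangle=\int_0^T\langle f(s),S(s)^*v\rangle\,ds\qquad(v\in\mathcal H).$$

This identity shows that $\mathcal Z^\perp\subset\ker F$. Together with (i), it also gives $\mathcal R_T\subset V\cap\mathcal N^\perp$.

Conversely, let $\zeta\in V\cap\mathcal N^\perp$. By (i), $\zeta=Ff$ for some $f$, and $f\perp\mathcal K_T$ by (B.5). Let $P_{\mathcal Z}$ be the orthogonal projector onto $\mathcal Z$ in $L^2(0,T;\mathcal H)$. The operator $P_{\mathcal Z}B$ is the adjoint of $B^\top|_{\mathcal Z}$. By (iii) and the closed range theorem, its range is $\mathcal Z\cap\mathcal K_T^\perp$. Hence there is $u\in\mathcal U$ with $f-Bu\in\mathcal Z^\perp$, and so $\zeta=\Lambda u$.

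This proves $\mathcal R_T=V\cap\mathcal N^\perp$, and the norms are equivalent by the closed graph theorem. By (i), the condition $\eta-x^0(T)\in\mathcal R_T$ is exactly (15). Step (iii) of Appendix A gives the remaining assertions. ∎

## References

[1] X. Xue, J. Xu, H. Zhang, and L. Hu, "LQ optimal control of first-order hyperbolic PDE systems with final state constraints," arXiv:2402.04537, 2024.

[2] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[3] I. Aksikas, J. J. Winkin, and D. Dochain, "Optimal LQ-feedback control for a class of first-order hyperbolic distributed parameter systems," *ESAIM Control Optim. Calc. Var.*, vol. 14, pp. 897–908, 2008.

[4] X. Xue, J. Xu, and H. Zhang, "Linear quadratic optimal control for systems governed by first-order hyperbolic partial differential equations," *J. Syst. Sci. Complex.*, vol. 37, 2024.

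[5] J. Sun, "Linear quadratic optimal control problems with fixed terminal states and integral quadratic constraints," arXiv:1705.03656, 2017.

[6] R. F. Curtain, "Linear-quadratic control problem with fixed endpoints in infinite dimensions," *J. Optim. Theory Appl.*, vol. 44, 1984.

[7] M. Gugat, "Penalty techniques for state constrained optimal control problems with the wave equation," *SIAM J. Control Optim.*, vol. 48, pp. 3026–3051, 2010.

[8] T. Li, X. Lu, and P. Qu, "Exact internal controllability and exact internal synchronization for a kind of first order hyperbolic system," *ESAIM Control Optim. Calc. Var.*, vol. 30, art. 6, 2024.

[9] L. Hu and G. Olive, "The minimal control time for the exact controllability by internal controls of 1D linear hyperbolic balance laws," arXiv:2403.20113, 2024.

[10] F. Alabau-Boussouira, J.-M. Coron, and G. Olive, "Internal controllability of first order quasi-linear hyperbolic systems with a reduced number of controls," *SIAM J. Control Optim.*, vol. 55, pp. 300–323, 2017.

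[11] A. Koenig and P. Lissy, "Null-controllability of underactuated linear parabolic-transport systems with constant coefficients," arXiv:2301.00471, 2023.

[12] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *Int. J. Control*, vol. 61, 1995.

[13] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Systems*, vol. 1, 1988.

[14] B. E. Petersen, K. T. Smith, and D. C. Solmon, "Sums of plane waves, and the range of the Radon transform," *Math. Ann.*, vol. 243, 1979.

[15] J. Nečas, "Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives," in *Équations aux dérivées partielles*. Presses de l'Université de Montréal, 1966.

[16] K. T. Smith, "Formulas to represent functions by their derivatives," *Math. Ann.*, vol. 188, 1970.

[17] M. Duprez and G. Olive, "Compact perturbations of controlled systems," *Math. Control Relat. Fields*, vol. 8, 2018.

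[18] A. Bensoussan, G. Da Prato, M. C. Delfour, and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed. Birkhäuser, 2007.

[19] C. Amrouche and V. Girault, "Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension," *Czechoslovak Math. J.*, vol. 44, 1994.
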